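# The Least Shift for the Multilinear Reformulation of Inhomogeneous Polynomial Optimization on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor-based alternating methods minimize a polynomial on the sphere by splitting the variable into blocks and subtracting a shift made of inner products of paired blocks. We determine which pairings give an exact reformulation and how large the shift must be. Measured against the range of the multilinear objective, the least shift lies between $1/\lambda$ and $5/\lambda$ in every degree and dimension, where $\lambda$ is the algebraic connectivity of the graph of paired blocks. For quadratic shifts it is $(1+o(1))/\lambda$ as the degree grows. A compact subset of the sphere admits a degree-independent shift if and only if it has positive reach, and the least such shift is of the order of the reciprocal of the reach. With the shift $6/\lambda$, proximal alternating minimization started from equal blocks converges to a KKT point of the original problem. For the discretized Bose–Einstein condensate problem, the pairing proposed by Chen, Chen, Wang and Fan is never exact, whereas the symmetric pairing leads to the ground state from every nonnegative start.

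## 1 Introduction

The subject of this paper is the polynomial optimization problem

$$
\min\ f(\mathbf x)\quad\text{s.t.}\quad \mathbf x\in K, \tag{1}
$$

where $f$ has degree at most $m$ and need not be homogeneous, and $K$ is a compact subset of the unit sphere $\mathbb D\subset\mathbb R^n$. The main case is $K=\mathbb D$.

Our motivation is the method of Chen, Chen, Wang and Fan [5] for a quartic arising from Bose–Einstein condensates (BEC). They write $f(\mathbf x)=\mathcal T_f\tilde{\mathbf x}^4$ with $\tilde{\mathbf x}=(1,\mathbf x^\top)^\top$ and apply proximal alternating minimization (PAM), over four unit vectors, to

$$
\mathcal T_f\tilde{\mathbf x}\tilde{\mathbf y}\tilde{\mathbf z}\tilde{\mathbf w}-a\langle\tilde{\mathbf x},\tilde{\mathbf y}\rangle\langle\tilde{\mathbf z},\tilde{\mathbf w}\rangle . \tag{2}
$$

Each subproblem then has a closed-form solution. Formula (2) involves a choice: the first block is paired with the second, and the third with the fourth. We ask *which pairings make such a reformulation exact, and what the least shift is.*

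Earlier exactness results fall into two groups. The first rests on Banach's theorem [2] and covers homogeneous forms on the whole sphere; see Chen, Zhu and Cartis [7]. It does not apply to (1), because the vectors $\tilde{\mathbf x}$ fill only a slice of a sphere. The second rests on a pointwise inequality for concave quartic forms [5, 6, 14]. In particular, Nguyen, Gautier and Hein [14] obtain exactness in degree four by averaging the three possible pairings and taking three times the Frobenius norm as the shift.

The second approach meets two obstacles in higher degree. El Khadir [9] showed that the pointwise inequality fails in degree eight. Moreover, the shift that makes a form of degree $m$ concave is $m-1$ times its spectral norm [12], and the form $-\operatorname{Re}(u_1+\mathrm iu_2)^m$ shows that this factor cannot be lowered. Exact penalties for split variables are also known in symmetric matrix factorization [15]. To our knowledge, the dependence of the least shift on the pairing, the degree and the feasible set has not been determined.

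We determine it without using concavity. Let $\lambda$ be the algebraic connectivity of the graph of paired blocks, and let $\alpha^*$ be the least shift, relative to the range of the multilinear objective, that is exact for all $f$.

- On the sphere, $\alpha^*$ is finite if and only if the graph is connected, and then $1\le\lambda\alpha^*\le5$ (Theorem 1). For the symmetric pairing, ten times the spectral norm therefore suffices in every even degree.
- For quadratic shifts, $\lambda\alpha^*=1+O(m^{-1/2})$ (Theorem 2).
- On a set of reach $\tau$, and for pairings that weight all pairs equally, the supremum of $\lambda\alpha^*$ over the degrees lies between $1/(15\tau)$ and $5/\tau$ (Theorem 3).
- With relative shift $6/\lambda$, PAM converges to a KKT point of (1), so the second algorithm of [5] is not needed (Theorem 4).

The graph of (2) is disconnected, and Example 2 shows that [5, Theorem 3] does not hold as stated.

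Section 2 fixes notation and states three classical results. Section 3 proves the four theorems. Section 4 treats the BEC problem, and Section 5 records what remains open.

## 2 Preliminary

Throughout, $m,n\ge2$, $[m]=\{1,\dots,m\}$, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. Vectors carry the Euclidean norm and matrices the operator norm.

For a polynomial $f$ of degree at most $m$, let $\mathcal T_f$ be the symmetric tensor of order $m$ and dimension $n+1$ with $f(\mathbf x)=\mathcal T_f\tilde{\mathbf x}^m$. For $X=(\mathbf x_1,\dots,\mathbf x_m)$ put

$$
F(X)=\mathcal T_f\tilde{\mathbf x}_1\cdots\tilde{\mathbf x}_m,\qquad \Delta=\Delta(f)=\max_{\mathbb D^m}F-\min_{\mathbb D^m}F .
$$

Thus $F$ is the unique symmetric function that is affine in each block and satisfies $F(\mathbf x,\dots,\mathbf x)=f(\mathbf x)$. We write $\nabla_i$ for the gradient in the $i$-th block and call $X$ *diagonal* if all its blocks are equal. Since $\|\tilde{\mathbf x}_i\|=\sqrt2$ on $\mathbb D^m$,

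$$
\Delta\le 2^{m/2+1}\|\mathcal T_f\|_\sigma, \tag{3}
$$

where the spectral norm $\|\mathcal T_f\|_\sigma$ is the maximum of the multilinear form over unit vectors. It is at most the Frobenius norm.

The mean and the spread of $X$ are

$$
\bar{\mathbf x}=\frac1m\sum_i\mathbf x_i,\qquad V=V(X)=\sum_i\|\mathbf x_i-\bar{\mathbf x}\|^2 .
$$

On $\mathbb D^m$ we have $V=m(1-\|\bar{\mathbf x}\|^2)$. Any two families of $m$ vectors satisfy

$$
\sum_i\langle\mathbf a_i,\mathbf b_i\rangle=m\langle\bar{\mathbf a},\bar{\mathbf b}\rangle+\frac1m\sum_{i<j}\langle\mathbf a_i-\mathbf a_j,\mathbf b_i-\mathbf b_j\rangle . \tag{4}
$$

In particular, $\sum_{i<j}\|\mathbf x_i-\mathbf x_j\|^2=mV$.

The *reach* $\tau$ of $K$ is the supremum of all $r\ge0$ such that every point at distance less than $r$ from $K$ has a unique nearest point in $K$. If $K\subseteq\mathbb D$ has at least two points, the origin shows that $\tau\le1$.

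We use the following results.

- **Banach's theorem** [2]. If a homogeneous form is bounded by $1$ in absolute value on $\mathbb D$, then so is its symmetric multilinear form on unit vectors.
- **The Bernstein–Szegő inequality** [3, Theorem 5.1.3]. A real trigonometric polynomial $g$ of degree at most $m$ satisfies $g'(t)^2+m^2g(t)^2\le m^2\max|g|^2$.
- **Federer's inequality** [10, Theorem 4.8(7)]. If $\mathbf q$ has distance $d<\tau$ from $K$ and nearest point $\mathbf u$, then $\langle\mathbf q-\mathbf u,\mathbf x-\mathbf u\rangle\le d\|\mathbf x-\mathbf u\|^2/(2\tau)$ for all $\mathbf x\in K$.

## 3 The shifted multilinear problem with spherical constraints

### 3.1 Pairings

We begin with two definitions. A *matching* is a set of disjoint two-element subsets of $[m]$.

**Definition 1.** A *pairing* is a probability distribution $p$ on matchings. Its shift function is

$$
P(X)=\sum_Mp(M)\prod_{\{i,j\}\in M}\frac{\langle\tilde{\mathbf x}_i,\tilde{\mathbf x}_j\rangle}{2}.
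$$

Its graph has vertex set $[m]$ and weights $w_{ij}=\sum_{M\ni\{i,j\}}p(M)$. The algebraic connectivity [11] of this graph is

$$
\lambda=\min\Big\{\sum_{i<j}w_{ij}(t_i-t_j)^2:\ \sum_it_i=0,\ \sum_it_i^2=1\Big\}.
$$

It is positive exactly when the graph is connected. The pairing is *uniform* if all $w_{ij}$ are equal and positive.

On $\mathbb D^m$ we have $0\le P\le1$, and $P=1$ on the diagonal. The shifted multilinear problem is

$$
\min\ F_\alpha(X):=F(X)-\alpha P(X)\quad\text{s.t.}\quad X\in K^m. \tag{5}
$$

**Definition 2.** Problem (5) is *exact* if its optimal value is $\min_Kf-\alpha$, that is, if

$$
\min_Kf-F(X)\le\alpha\,(1-P(X))\qquad\text{for all }X\in K^m. \tag{6}
$$

The *least shift* $\alpha^*(K,p)\in[0,\infty]$ is the infimum of all $c\ge0$ such that (5) is exact for every $f$ of degree at most $m$ and every $\alpha\ge c\,\Delta(f)$.

**Example 1.**

(a) Formula (2) uses the single matching $\{12,34\}$, with $\alpha=4a$. Here $\lambda=0$. Averaging it with $\{23,14\}$ gives $\lambda=1$.

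(b) The *symmetric pairing* gives equal probability to all matchings of size $\lfloor m/2\rfloor$. It is uniform, with $\lambda=2\lfloor m/2\rfloor/(m-1)\ge1$. For even $m$, $2^{m/2}P$ is the symmetric multilinear form of $\|\tilde{\mathbf x}\|^m$.

(c) A *quadratic pairing* uses only matchings of size one. Then $P=\frac12+\frac12\sum_{i<j}w_{ij}\langle\mathbf x_i,\mathbf x_j\rangle$. Every weighted graph of total weight one occurs in this way.

The first lemma is the source of the independence of the degree. By symmetry, two block gradients differ by an amount controlled by the distance between those two blocks alone.

**Lemma 1.** For $X\in\mathbb B^m$ the following hold.

(i) $\|\nabla_iF\|\le\Delta/2$ and $\|\nabla_iF-\nabla_jF\|\le\frac\Delta2\|\mathbf x_i-\mathbf x_j\|$. On $\mathbb B$, $\|\nabla f\|\le m\Delta/2$ and $\|\nabla^2f\|\le m(m-1)\Delta/2$.

(ii) $\big|\sum_i\langle\nabla_iF,\mathbf x_i-\bar{\mathbf x}\rangle\big|\le\Delta V/2$.

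(iii) $|F(X)-f(\bar{\mathbf x})|\le\Delta V/4$.

*Proof.* Since $F$ is affine in each block, it has the same maximum and minimum on $\mathbb B^m$ as on $\mathbb D^m$. For a unit vector $\mathbf u$, the number $\langle\nabla_iF,\mathbf u\rangle$ is half the difference of the values of $F$ at $\mathbf x_i=\pm\mathbf u$. Hence $\|\nabla_iF\|\le\Delta/2$.

With the other blocks fixed, symmetry gives $F=c+\mathbf b^\top(\mathbf x_i+\mathbf x_j)+\mathbf x_i^\top A_{ij}\mathbf x_j$ with $A_{ij}$ symmetric. Therefore

$$
\nabla_iF-\nabla_jF=A_{ij}(\mathbf x_j-\mathbf x_i). \tag{7}
$$

For unit vectors $\mathbf u,\mathbf v$, the number $4\mathbf u^\top A_{ij}\mathbf v$ is the alternating sum of the four values of $F$ at $(\mathbf x_i,\mathbf x_j)=(\pm\mathbf u,\pm\mathbf v)$. Thus $\|A_{ij}\|\le\Delta/2$. On the diagonal, $\nabla f=m\nabla_1F$ and $\nabla^2f=m(m-1)A_{12}$. This proves (i).

Part (ii) follows from (i) and (4).

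For (iii), let $\phi(t)$ be the value of $F$ at the blocks $\bar{\mathbf x}+t(\mathbf x_i-\bar{\mathbf x})$, for $0\le t\le1$. These blocks have spread $t^2V$, so (ii) gives $|t\phi'(t)|\le\Delta t^2V/2$. Divide by $t$ and integrate. ∎

For $X\in\mathbb D^m$, let $\hat{\mathbf x}$ be a point of $\mathbb D$ nearest to $\bar{\mathbf x}$. Then $m\|\hat{\mathbf x}-\bar{\mathbf x}\|=m(1-\|\bar{\mathbf x}\|)\le V$, so Lemma 1 gives

$$
|F(X)-f(\hat{\mathbf x})|\le\tfrac34\Delta V. \tag{8}
$$

To estimate the shift function on $\mathbb D^m$, put

$$
\sigma_{ij}=\tfrac14\|\mathbf x_i-\mathbf x_j\|^2=1-\tfrac12\langle\tilde{\mathbf x}_i,\tilde{\mathbf x}_j\rangle,\qquad \sigma(M)=\sum_{\{i,j\}\in M}\sigma_{ij},\qquad Q=\sum_{i<j}w_{ij}\sigma_{ij}.
$$

**Lemma 2.**

(i) On $\mathbb D^m$ we have $\sigma(M)\le V/2$ and $Q\ge\lambda V/4$, the latter with equality for uniform pairings. Moreover,

$$
\frac\lambda2\big(1-\exp(-V/2)\big)\le1-P\le Q. \tag{9}
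$$

(ii) Let $\lambda>0$ and $\kappa\ge0$. If $\min_Kf-F(X)\le\kappa\Delta V$ for all $f$ and all $X\in K^m$, then $\lambda\alpha^*(K,p)\le4\kappa+2$.

*Proof.* We have $\sigma_{ij}\le\frac12(\|\mathbf x_i-\bar{\mathbf x}\|^2+\|\mathbf x_j-\bar{\mathbf x}\|^2)$, and the pairs of $M$ are disjoint, so $\sigma(M)\le V/2$. The statements on $Q$ follow from the definition of $\lambda$, applied in each coordinate. Next,

$$
1-\exp(-\sigma(M))\le1-\prod_{\{i,j\}\in M}(1-\sigma_{ij})\le\sigma(M).
$$

If $V>0$, concavity of $1-\exp(-t)$ shows that the left side is at least $\frac{2\sigma(M)}V(1-\exp(-V/2))$. Averaging over $M$ proves (9), which is trivial for $V=0$.

For (ii), put $\eta=\min_Kf-F(X)$. Since $\eta\le\kappa\Delta V$ and $\eta\le\Delta$, we have $(4+2V)\eta\le(4\kappa+2)\Delta V$. By (9) and $1-\exp(-t)\ge t/(1+t)$, we also have $1-P\ge\lambda V/(4+2V)$. Hence (6) holds whenever $\alpha\ge(4\kappa+2)\Delta/\lambda$. ∎

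### 3.2 The least shift on the sphere

**Theorem 1.** Let $p$ be any pairing. If its graph is disconnected, there is a polynomial for which (5) with $K=\mathbb D$ is not exact for any $\alpha\ge0$. If its graph is connected, then

$$
\frac1\lambda\le\alpha^*(\mathbb D,p)\le\frac5\lambda .
$$

*Proof.* The upper bound follows from (8) and Lemma 2(ii) with $\kappa=3/4$.

For the other claims take $f(\mathbf x)=\big((1+\|\mathbf x\|^2)/2\big)^{\lfloor m/2\rfloor}$. Then $F$ is the shift function of the symmetric pairing. Thus $f=1$ on $\mathbb D$ and $\Delta\le1$. Let $(t_i)$ attain the minimum that defines $\lambda$ for $p$, and set

$$
\mathbf x_i=(\cos\varepsilon t_i,\ \sin\varepsilon t_i,\ 0,\dots,0)^\top .
$$

Then $\sigma_{ij}=\varepsilon^2(t_i-t_j)^2/4+O(\varepsilon^4)$, and so

$$
1-P(X)=\frac{\lambda\varepsilon^2}4+O(\varepsilon^4),\qquad 1-F(X)=\frac{2\lfloor m/2\rfloor}{m-1}\cdot\frac{\varepsilon^2}4+O(\varepsilon^4). \tag{10}
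$$

If $\alpha\lambda<1$, then (6) fails for small $\varepsilon$. This proves both claims. ∎

For even $m$ and the symmetric pairing, (5) is the multilinear version of $\mathcal T_f\tilde{\mathbf x}^m-a\|\tilde{\mathbf x}\|^m$ with $a=2^{-m/2}\alpha$. By (3) and Theorem 1 it is exact for $a\ge10\|\mathcal T_f\|_\sigma$, although concavity can require $a\ge(m-1)\|\mathcal T_f\|_\sigma$.

The next theorem shows that the lower bound of Theorem 1 is asymptotically attained. Its inequality is a substitute for Banach's theorem for inhomogeneous polynomials. The proof compares the motion of one block with a rotation of all blocks, which leaves $V$ unchanged.

**Theorem 2.** Let $m\ge6$ and $C_m=\frac m{m-5}\big(1+\frac{17}{\sqrt{m-1}}\big)$. For every $f$ of degree at most $m$ and every $X\in\mathbb D^m$,

$$
F(X)\ge\min_{\mathbb D}f-\frac{C_m}4\,\Delta\,V(X). \tag{11}
$$

For no $m$ can $C_m$ be replaced by a number smaller than $1$. Every connected quadratic pairing satisfies

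$$
1\le\lambda\,\alpha^*(\mathbb D,p)\le C_m=1+O(m^{-1/2}).
$$

*Proof.* The optimality claim follows from (10), where $V=\varepsilon^2+O(\varepsilon^4)$. For a quadratic pairing, $1-P=Q\ge\lambda V/4$, so the last claim follows from (11) and Theorem 1.

To prove (11), assume $\Delta>0$ and put

$$
H=\frac{\max_{\mathbb D^m}F-F}{\Delta},\qquad \beta=\frac{C_m}4 .
$$

Then $H$ is symmetric, affine in each block, and takes values in $[0,1]$ on $\mathbb D^m$. It suffices to show that every maximizer $X$ of $H-\beta V$ on $\mathbb D^m$ is diagonal. Suppose that $X$ is a maximizer that is not diagonal. The maximum is nonnegative, so $V(X)\le1/\beta\le4$.

*Step 1: moving the farthest block.* Number the blocks so that $\mathbf x_1$ is farthest from $\bar{\mathbf x}$. Put $N=m-1$, $\mathbf y=\frac1N\sum_{j\ge2}\mathbf x_j$ and $\rho=\|\mathbf y\|$. Then

$$
N(1-\rho)\le N(1-\rho^2)=\sum_{j\ge2}\|\mathbf x_j-\mathbf y\|^2\le V(X)\le4. \tag{12}
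$$

Hence $N\rho\ge m-5>0$. Let $\mathbf e=\mathbf y/\rho$ and write

$$
\mathbf x_1=(c^2-s^2)\,\mathbf e+2cs\,\mathbf v,
$$

where $\mathbf v\perp\mathbf e$ is a unit vector, $c,s\ge0$ and $c^2+s^2=1$.

The choice of $\mathbf x_1$ gives $\langle\mathbf x_1,\bar{\mathbf x}\rangle\le\langle\mathbf y,\bar{\mathbf x}\rangle$. Substituting $m\bar{\mathbf x}=\mathbf x_1+N\mathbf y$, we obtain

$$
(N-1)\rho(1-2s^2)\le N\rho^2-1\le(N-1)\rho^2 .
$$

Thus $1-\rho\le2s^2$. If $s=0$, then $\rho=1$ and $X$ is diagonal. So $s>0$, and by (12),

$$
\frac{1-\rho}s\le\sqrt{2(1-\rho)}\le\sqrt{8/N}. \tag{13}
$$

Let $Y=(\mathbf e,\mathbf x_2,\dots,\mathbf x_m)$. Then

$$
V(X)-V(Y)=\frac{\|\mathbf e+N\mathbf y\|^2-\|\mathbf x_1+N\mathbf y\|^2}m=\frac{4N\rho}m\,s^2. \tag{14}
$$

*Step 2: rotating all blocks.* Let $J=\mathbf v\mathbf e^\top-\mathbf e\mathbf v^\top$, so that $J\mathbf e=\mathbf v$ and $\|J\|=1$. Let $g(t)$ be the value of $H$ after every block of $Y$ has been multiplied by the rotation $\exp(tJ)$. This is a trigonometric polynomial of degree at most $m$. Rotations preserve $V$, so the maximality of $X$ gives

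$$
0\le g(t)\le\mu:=H(X)-\beta\big(V(X)-V(Y)\big).
$$

The Bernstein–Szegő inequality for $g-\mu/2$ yields $g'(0)^2\le m^2g(0)(\mu-g(0))$. By the arithmetic–geometric mean inequality,

$$
2cs\,\frac{g'(0)}m\le c^2(\mu-g(0))+s^2g(0). \tag{15}
$$

*Step 3: comparing the two motions.* Put $\ell=\langle\nabla_1H(Y),\mathbf v\rangle$. We claim that

$$
|g'(0)-m\ell|\le3N(1-\rho). \tag{16}
$$

With all gradients taken at $Y$, we have $g'(0)=\ell+\sum_{j\ge2}\langle\nabla_jH,J\mathbf x_j\rangle$. Hence

$$
\begin{aligned}
g'(0)-m\ell={}&N\langle\nabla_1H,J(\mathbf y-\mathbf e)\rangle+\sum_{j\ge2}\langle\nabla_jH-\nabla_1H,J(\mathbf x_j-\mathbf e)\rangle\\
&+\sum_{j\ge2}\langle\nabla_jH-\nabla_1H,\mathbf v\rangle .
\end{aligned}
$$

By Lemma 1(i), the first term is at most $N(1-\rho)/2$ in absolute value, and the second is at most $\frac12\sum_{j\ge2}\|\mathbf x_j-\mathbf e\|^2=N(1-\rho)$.

For the third term, regard $L=\langle\nabla_1H,\mathbf v\rangle$ as a function of the last $N$ blocks. It is symmetric, affine in each block, and takes values in $[-\frac12,\frac12]$. Thus Lemma 1 applies to $L$ with range at most $1$. By (7), the third term equals

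$$
\sum_{j\ge2}\langle\nabla_jL,\mathbf e-\mathbf x_j\rangle=\sum_{j\ge2}\langle\nabla_jL,\mathbf e-\mathbf y\rangle-\sum_{j\ge2}\langle\nabla_jL,\mathbf x_j-\mathbf y\rangle .
$$

Parts (i) and (ii) of Lemma 1 bound its absolute value by $\frac N2(1-\rho)+\frac N2(1-\rho^2)\le\frac32N(1-\rho)$. Adding the three bounds proves (16).

*Step 4: conclusion.* Since $H$ is affine in the first block,

$$
H(X)=c^2g(0)+s^2H(-\mathbf e,\mathbf x_2,\dots,\mathbf x_m)+2cs\,\ell .
$$

Using $H\le1$, (15), (16) and $g(0)\le\mu$, we obtain

$$
H(X)\le c^2\mu+s^2g(0)+s^2+6s(1-\rho)\le\mu+s^2+6s(1-\rho).
$$

By (14), $H(X)-\mu=C_mN\rho s^2/m$. Dividing by $s^2$ and using (13) and $N\rho\ge m-5$ gives

$$
\frac{m-5}m\,C_m\le1+\frac{6\sqrt8}{\sqrt{m-1}} .
$$

This contradicts the definition of $C_m$, because $6\sqrt8<17$. ∎

### 3.3 The least shift on subsets of the sphere

Estimate (8) uses the fact that an average of points of the sphere is close to the sphere. For a general feasible set this closeness is measured by the reach, as is familiar in decentralized optimization on manifolds [8]. The next theorem shows that the reach also bounds the shift from below.

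**Theorem 3.** Let $K\subseteq\mathbb D$ be compact, with at least two points and reach $\tau\in[0,1]$. Read $1/0$ as $\infty$.

(i) Every connected pairing satisfies $\lambda\alpha^*(K,p)\le\min\{m+2,\ 3+2/\tau\}$.

(ii) For each even $m$, let $p_m$ be a uniform pairing with connectivity $\lambda_m$. Then

$$
\frac1{15\tau}\le\sup_m\lambda_m\,\alpha^*(K,p_m)\le\frac5\tau .
$$

(iii) For even $m$ and uniform $p$, the supremum of $\lambda\alpha^*(K,p)$ over all such sets $K$ lies in $[m,m+2]$.

*Proof.* Let $X\in K^m$. Taylor's formula at $\bar{\mathbf x}$ and Lemma 1 give

$$
\min_Kf\le\frac1m\sum_if(\mathbf x_i)\le f(\bar{\mathbf x})+\frac{m-1}4\Delta V\le F(X)+\frac m4\Delta V .
$$

Lemma 2(ii) now gives the bound $m+2$.

Suppose that $\tau>0$. Let $\mathbf u\in K$ be nearest to $\bar{\mathbf x}$, at distance $d$. Then $d^2\le V/m$, and we claim that $d\le V/(m\tau)$. This is immediate if $d\ge\tau$ or $d=0$. Otherwise, averaging Federer's inequality over $\mathbf x=\mathbf x_1,\dots,\mathbf x_m$ gives

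$$
d^2\le\frac d{2\tau}\Big(\frac Vm+d^2\Big)\le\frac{dV}{m\tau},
$$

as claimed. By Lemma 1, $f(\mathbf u)-F(X)\le(\frac14+\frac1{2\tau})\Delta V$. Lemma 2(ii) completes the proof of (i). The upper bounds in (ii) and (iii) follow.

For the lower bounds, note that a uniform pairing satisfies $1-P\le\lambda V/4$. Hence, for every $f$ with $\Delta>0$ and every nondiagonal $X\in K^m$,

$$
\lambda\alpha^*(K,p)\ge\frac{4(\min_Kf-F(X))}{\Delta V}. \tag{17}
$$

To prove (iii), let $K$ consist of the two points $(\cos\varepsilon,\pm\sin\varepsilon,0,\dots,0)^\top$, and let $X$ contain each of them $m/2$ times. Take $f(\mathbf u)=-\operatorname{Re}(u_1+\mathrm iu_2)^m$. Then $\Delta=2$, $F(X)=-1$, $V=m\sin^2\varepsilon$, and $f=-\cos m\varepsilon$ on $K$. The right side of (17) tends to $m$ as $\varepsilon\to0$.

To prove (ii), first take $m=2$ and $f(\mathbf x)=\|\mathbf x\|^2$. Then $\Delta=2$ and $\min_Kf-F(X)=V$, so the supremum is at least $2$. This suffices if $\tau\ge1/30$.

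Otherwise, fix $\delta\in(\tau,1/30)$. Some point $\mathbf q$ at distance less than $\delta$ from $K$ has two distinct nearest points $\mathbf a,\mathbf b\in K$. Put $\mathbf e=\mathbf q/\|\mathbf q\|$. Since $K\subseteq\mathbb D$, both $\mathbf a$ and $\mathbf b$ maximize $\langle\cdot,\mathbf e\rangle$ on $K$. Write the maximum as $\cos r$. It is positive because $\|\mathbf a-\mathbf q\|<1$, and less than $1$ because $\mathbf a\ne\mathbf b$. So we may take $0<r<\pi/2$, and $\sin r\le\|\mathbf a-\mathbf q\|<\delta$.

Let $m$ be the largest even integer with $mr\le\pi/2$. Using $r\le\tan r$ and $\delta<1/30$, we get

$$
m\cos r\ge\frac{\pi(1-\delta^2)}{2\delta}-2\ge\frac3{2\delta}. \tag{18}
$$

Let $\varphi$ be the odd polynomial of degree $m-1$ with $\varphi(\cos\omega)=\sin(m\omega)/(m\sin\omega)$, and put

$$
f(\mathbf x)=-\|\mathbf x\|^{m-1}\varphi\big(\langle\mathbf x,\mathbf e\rangle/\|\mathbf x\|\big).
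$$

This is a form of degree $m-1$ with $|f|\le1$ on $\mathbb D$. The function $F$ is the average of its $(m-1)$-linear form over the $m$ ways of omitting one block. Banach's theorem therefore gives $\Delta\le2$.

The roots of $\varphi$ are $\cos(j\pi/m)$, $1\le j<m$, so $\varphi$ is increasing and convex on $[\cos(\pi/m),1]$. Between its extreme roots it is at most $1/(m\sin(\pi/m))\le1/2$, and to the left of its roots it is negative. Also $\varphi(\cos r)\ge\sin(mr)/(mr)\ge2/\pi$. It follows that $\min_Kf=-\varphi(\cos r)$. Keeping one term of the logarithmic derivative of $\varphi$ gives

$$
\varphi'(\cos r)\ge\frac{\varphi(\cos r)}{1-\cos(\pi/m)}\ge\frac{4m^2}{\pi^3}.
$$

Let $X$ contain each of $\mathbf a,\mathbf b$ exactly $m/2$ times. Then

$$
\langle\hat{\mathbf x},\mathbf e\rangle=\frac{\cos r}{\sqrt{1-V/m}}\ge\Big(1+\frac V{2m}\Big)\cos r .
$$

By the convexity of $\varphi$ and (8),

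$$
\min_Kf-F(X)\ge\frac{2m\cos r}{\pi^3}V-\frac34\Delta V .
$$

Now (17), (18) and $\pi^3<32$ give

$$
\lambda_m\alpha^*(K,p_m)\ge\frac{4m\cos r}{\pi^3}-3\ge\frac3{16\delta}-\frac1{10\delta}\ge\frac1{15\delta}.
$$

Letting $\delta$ decrease to $\tau$ finishes the proof. ∎

For instance, the normalized cube $\{\pm n^{-1/2}\}^n$ has reach $n^{-1/2}$. With the symmetric pairing, its least degree-independent shift is therefore of exact order $\sqrt n$.

### 3.4 Proximal alternating minimization

We return to $K=\mathbb D$. Exactness concerns global minimizers, whereas an alternating method is only guaranteed to find KKT points. We now show that a shift of the same order also forces these points onto the diagonal. The algorithm is that of [5], with a connected pairing and a diagonal start.

> **Algorithm 1** (PAM for (5))
>
> 1. Choose a connected pairing, $\alpha>0$, $\gamma>0$ and $\mathbf x^{(0)}\in\mathbb D$. Set $X^{(0)}=(\mathbf x^{(0)},\dots,\mathbf x^{(0)})$.
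> 2. Given $X^{(k)}$, do the following for $i=1,\dots,m$ in turn. Compute $\mathbf d=\gamma\mathbf x_i-\nabla_iF_\alpha$ at the current blocks, and replace $\mathbf x_i$ by $\mathbf d/\|\mathbf d\|$ if $\mathbf d\ne\mathbf 0$.
> 3. Call the result $X^{(k+1)}$ and return to step 2.

Each update minimizes $F_\alpha+\frac\gamma2\|\cdot-\mathbf x_i\|^2$ over the $i$-th block in $\mathbb D$.

**Theorem 4.** Let $K=\mathbb D$, $\Delta>0$, $\lambda>0$ and $\alpha\ge6\Delta/\lambda$.

(i) Every KKT point $X$ of (5) with $F_\alpha(X)\le\max_{\mathbb D}f-\alpha$ has the form $(\mathbf u,\dots,\mathbf u)$, where $\mathbf u$ is a KKT point of (1).

(ii) The whole sequence generated by Algorithm 1 converges to such a point.

*Proof.* The hypothesis of (i) gives $\alpha(1-P(X))\le\Delta$. By (9), $1-\exp(-V/2)\le1/3$, so $V/2\le\ln(3/2)<0.41$.

We test the KKT conditions against the tangent vectors

$$
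\boldsymbol\xi_i=(I-\mathbf x_i\mathbf x_i^\top)\bar{\mathbf x}.
$$

Projecting one common vector onto all tangent spaces is a device from the study of consensus on spheres [13]. For a function $G$ write $DG=\sum_i\langle\nabla_iG,\boldsymbol\xi_i\rangle$. At a KKT point, $DF=\alpha DP$.

Let $S=\sum_i(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})^\top$, so that $0\preceq S\preceq VI$. Then $\sum_i\boldsymbol\xi_i=(VI-S)\bar{\mathbf x}$, which has norm at most $V$. Also

$$
\|\boldsymbol\xi_i-\boldsymbol\xi_j\|\le\|\mathbf x_i\mathbf x_i^\top-\mathbf x_j\mathbf x_j^\top\|\le\|\mathbf x_i-\mathbf x_j\|.
$$

By (4) and Lemma 1(i),

$$
|DF|\le\frac\Delta2V+\frac\Delta2V=\Delta V. \tag{19}
$$

On the other hand, direct computation gives $D\big(\tfrac12\langle\tilde{\mathbf x}_i,\tilde{\mathbf x}_j\rangle\big)=\langle\bar{\mathbf x},\mathbf x_i+\mathbf x_j\rangle\,\sigma_{ij}$, and

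$$
\langle\bar{\mathbf x},\mathbf x_i+\mathbf x_j\rangle=2-\frac Vm-\frac{\|\mathbf x_i-\bar{\mathbf x}\|^2+\|\mathbf x_j-\bar{\mathbf x}\|^2}2\ge2-V .
$$

In each matching $M$, the product of the remaining factors is at least $1-\sigma(M)\ge1-V/2$. Hence

$$
\alpha DP\ge2\alpha\Big(1-\frac V2\Big)^2Q\ge\frac{\alpha\lambda}2(0.59)^2V\ge1.04\,\Delta V .
$$

Together with (19), this forces $V=0$. At $X=(\mathbf u,\dots,\mathbf u)$, the vector $\nabla_iP$ is parallel to $\mathbf u$ and $\nabla_iF=\nabla f(\mathbf u)/m$. So $\nabla f(\mathbf u)$ is parallel to $\mathbf u$, which proves (i).

For (ii), let $\Psi$ be the sum of $F_\alpha$ and the indicator function of $\mathbb D^m$. The updates give

$$
\Psi(X^{(k+1)})+\frac\gamma2\|X^{(k+1)}-X^{(k)}\|^2\le\Psi(X^{(k)}).
$$

Their optimality conditions, with the Lipschitz continuity of $\nabla F_\alpha$ on $\mathbb B^m$, give a limiting subgradient of $\Psi$ at $X^{(k+1)}$ of norm at most a constant times $\|X^{(k+1)}-X^{(k)}\|$. For a lower semicontinuous semialgebraic function that is continuous on its compact domain, a sequence with these two properties converges to a critical point [1, Theorem 2.9]. The limit is therefore a KKT point of (5) with value at most $f(\mathbf x^{(0)})-\alpha$, and (i) applies. ∎

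## 4 Examples from Bose–Einstein condensation

Let $m=4$, $K=\mathbb D$, and consider the objective of [5],

$$
f(\mathbf x)=\frac\theta2\sum_{l=1}^nx_l^4+\mathbf x^\top B\mathbf x, \tag{20}
$$

where $\theta>0$ and $B$ is symmetric with nonpositive off-diagonal entries. The finite difference matrices used in [5] are also positive definite and irreducible. Here

$$
F(X)=\frac\theta2\sum_lx_{1l}x_{2l}x_{3l}x_{4l}+\frac16\sum_{i<j}\mathbf x_i^\top B\mathbf x_j,\qquad \Delta\le\theta+2\|B\|.
$$

**Example 2.** Let $B$ be positive definite, let $\mathbf u$ minimize (20) on $\mathbb D$, and use the pairing of (2). At $X=(\mathbf u,\mathbf u,-\mathbf u,-\mathbf u)$,

$$
P(X)=1,\qquad F(X)=f(\mathbf u)-\tfrac43\,\mathbf u^\top B\mathbf u<\min_{\mathbb D}f .
$$

Thus (6) fails for every $\alpha$, and the equality asserted in [5, Theorem 3] fails on each of these instances. The argument given there applies [5, Theorem 1], a correct statement about symmetric tensors, to the nonsymmetric expression (2).

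With the symmetric pairing, PAM finds the global minimum.

**Theorem 5.** Let $B$ in (20) be irreducible. Run Algorithm 1 with the symmetric pairing, $\alpha\ge\frac92(\theta+2\|B\|)$ and any nonnegative $\mathbf x^{(0)}\in\mathbb D$. Then all four blocks converge to the same global minimizer of (20) on $\mathbb D$.

*Proof.* Suppose that the current blocks are nonnegative, and put $\mathbf z=\sum_{j\ne i}\mathbf x_j$. A product of three numbers in $[0,1]$ is at most their mean, and $B\mathbf z\le\|B\|\mathbf z$ entrywise. Moreover, each factor $\langle\tilde{\mathbf x}_j,\tilde{\mathbf x}_k\rangle/2$ is at least $1/2$. Hence, entrywise,

$$
\nabla_iF\le\frac{\theta+\|B\|}6\,\mathbf z,\qquad \nabla_iP\ge\frac1{12}\,\mathbf z .
$$

It follows that $\mathbf d\ge\mathbf 0$ in Algorithm 1, so all iterates are nonnegative. Since $\lambda=4/3$, Theorem 4 shows that the blocks converge to a common KKT point $\mathbf u\ge\mathbf 0$.

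The remaining argument is standard; compare [4]. The KKT condition says that $A\mathbf u=\nu\mathbf u$ for some $\nu$, where $A=B+\theta\operatorname{diag}(u_l^2)$. By the Perron–Frobenius theorem, the least eigenvalue of $A$ has a positive eigenvector. This vector is not orthogonal to $\mathbf u$, so $\nu$ is the least eigenvalue. For every $\mathbf x\in\mathbb D$,

$$
f(\mathbf x)-f(\mathbf u)=\mathbf x^\top A\mathbf x-\nu+\frac\theta2\sum_l(x_l^2-u_l^2)^2\ge0 .
$$

Thus $\mathbf u$ is a global minimizer. ∎

## 5 Conclusions

The least shift is governed by the connectivity of the pairing and the reach of the feasible set, and on the sphere it does not grow with the degree. The bounds are worst-case statements, so a particular polynomial may allow a smaller shift. We have found the sharp constant on the sphere only for quadratic pairings and only as $m\to\infty$. For even $m$, (10) shows that the constant $C_m$ in (11) cannot be replaced by anything below $m/(m-1)$. We do not know whether that value suffices.
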